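# Banzhaf Values Determine the Stability of $k$-Nearest Neighbors Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banzhaf values of a $k$-nearest neighbor ($k$NN) classifier have been observed to nearly vanish when the test point lies well inside its class. We ask the converse question: do small values guarantee a stable prediction? Let $\mu\le 1/2$ be the probability that training on a random half of the data gives the less common outcome. For every binary $k$NN classifier with distance-based weights, we prove that the Banzhaf vector has Euclidean norm $\Theta(\mu\sqrt{\ln(1/\mu)})$. The constants do not depend on $k$, the weights or the data. We also prove that resampling an $\varepsilon$ fraction of the membership decisions changes the outcome with probability $O(\mu\sqrt{\varepsilon\ln(1/\mu)})$. These results extend theorems of Keller and Klein and of Peres from weighted majority games to $k$NN games, which need not be close to any weighted majority game. Both fail if a neighbor's weight may depend on its rank in the subsample. In that case the norm can be smaller by a factor $(\ln k)^{1/2-o(1)}$, and never by more than $O(\sqrt{\ln k})$.

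## 1 Introduction

The Banzhaf value of a training point is its average marginal contribution to a uniformly random subset of the other points. Zhang, Oettershagen, Wang and Gionis [1] give exact algorithms for these values in the hard-label $k$NN game, where a subset wins if it classifies a fixed test point correctly. On a planar dataset they notice that the values are near zero for a test point surrounded by its own class. They suggest reading this as a sign that the test point is well supported.

Such a reading needs justification. A prediction that rarely changes has small Banzhaf values, but the converse fails even for monotone games. In the tribes game on $n$ players, the outcome is essentially a coin flip, yet the Banzhaf vector has norm $O(\ln n/\sqrt n)$ [2]. Can a $k$NN classifier hide its instability from its Banzhaf values in the same way?

We show that it cannot. Write $\beta$ for the Banzhaf vector, $\mu$ for the probability of the less common outcome, and
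$$\psi(t)=t\sqrt{\ln(1/t)}.$$
Every game with values in $\{0,1\}$ satisfies $\|\beta\|_2\le 2\sqrt2\,\psi(\mu)$. Keller and Klein [3] proved a matching lower bound for weighted majority games, in which every member of a coalition votes. In a $k$NN game a new member displaces another, so the vote is not linear. The standard inequalities that do apply to it lose a factor of about $\sqrt k$. Our contributions are as follows.

- For distance-based weights, $\|\beta\|_2\ge c\,\psi(\mu)$ with an absolute constant $c>0$ (Theorem 12). Hence $\|\beta\|_2$ determines $\mu$ up to a constant factor.
- For the same games and any sampling rate, resampling an $\varepsilon$ fraction of the membership decisions changes the outcome with probability at most $20\sqrt\varepsilon$ (Theorem 7). Consequently, Banzhaf interactions of order $O(\ln(1/\mu))$ capture 99% of the variance.
- When weights may also depend on rank, $\|\beta\|_2\ge\psi(\mu)/(2\sqrt{5+\ln k})$ (Theorem 4). The dependence on $k$ is optimal up to a factor $O(\ln\ln k)$ (Theorem 13).

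We treat binary classification and, unless stated otherwise, a single test point. The stable outcome is the one given by most subsamples, and it may be a wrong prediction. Our constant $c$ is very small, so Theorem 4 gives the better numerical bound for practical $k$.

Section 2 fixes notation. Section 3 proves the positive results, and Section 4 gives the counterexample for rank weights. Section 5 discusses related work, and Section 6 concludes. All lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 The $k$NN game

Number the training points $1,\dots,n$ by distance to the test point, breaking ties in a fixed way. Let $y_i=1$ if point $i$ has the test label and $y_i=-1$ otherwise. Point $i$ has a real signed weight $w_i=y_i|w_i|$, where $|w_1|\ge|w_2|\ge\cdots$. For a coalition $S=\{i_1<i_2<\cdots\}$, put
$$F(S)=\sum_{j\le\min(k,|S|)}\alpha_j\,w_{i_j},\qquad v(S)=\mathbb 1\{F(S)>\theta\},$$
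where $\alpha_1\ge\dots\ge\alpha_k\ge0$ and $\theta\in\mathbb R$. We call $v$ a *rank-weighted game*. If all $\alpha_j=1$, we call it a *$k$NN game*.

The games of [1] are the $k$NN games with $\theta=0$. The $k$NN games with $k\ge n$ are exactly the weighted majority games with signed weights, also called halfspaces.

We append infinitely many points of label $1$ and weight $0$, which do not affect $F$. We identify a coalition with its indicator vector $x$ and write
$$\sigma_i=2x_i-1,\qquad X_m=x_1+\dots+x_m,\qquad \tau=\min\{m:X_m=k\}.$$
The outcome is determined by $x_1,\dots,x_\tau$. In a $k$NN game, $F=\sum_{i\le\tau}w_ix_i$.

**Lemma 1.** *In a rank-weighted game, $y_i\,(v(S\cup i)-v(S))\ge0$ for $i\notin S$. If $i<j$ have the same label and lie outside $S$, then $y_i\,(v(S\cup i)-v(S\cup j))\ge0$.*

For $k$NN games, the first statement appears in [1].

### 2.2 Banzhaf values and instability

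Unless stated otherwise, the $x_i$ are independent fair bits. The Banzhaf value of point $i$ is $\beta_i=2\,\mathbb E[v\sigma_i]$. By Lemma 1, $|\beta_i|$ equals the *influence* of $i$, the probability that flipping $x_i$ changes $v$.

We assume that $v$ is not constant. Let $A$ be the less likely of the events $\{v=0\}$ and $\{v=1\}$, choosing either in a tie, and put
$$\mu=\Pr(A),\qquad L=\ln(1/\mu),\qquad B=\big\|\mathbb E[\sigma\mid A]\big\|_2 .$$
Then $\|\beta\|_2=2\mu B$. We call $\mu$ the *instability*, since two independent subsamples disagree with probability $2\mu(1-\mu)$. The function $\psi$ is concave on $[0,1]$ and is less than $0.42$ on $[0,1/2]$.

### 2.3 Tools

We use four published results.

1. **Level-one inequality** [2]. For every event $E$, $\|\mathbb E[\sigma\mathbb 1_E]\|_2\le\sqrt2\,\psi(\Pr E)$. In particular, $\|\beta\|_2\le2\sqrt2\,\psi(\mu)$.
2. **Harris's inequality** [4]. Nondecreasing functions of independent bits have nonnegative covariance.
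3. **The Benjamini–Kalai–Schramm (BKS) theorem** [5]. Obtain $x'$ from $x$ by resampling each bit independently with a fixed probability $\varepsilon>0$. If the sum of squared influences tends to $0$ along a sequence of Boolean functions $f$, then $\operatorname{Cov}(f(x),f(x'))\to0$.
4. **Poisson approximation** [6]. The total variation distance between $\mathrm{Bin}(s,\pi)$ and $\mathrm{Poi}(s\pi)$ is at most $\pi$.

## 3 Banzhaf values and stability of the $k$NN classifier

We begin with an explicit bound that uses only the order of the points. We then study partial resampling, and finally remove the dependence on $k$.

### 3.1 An explicit bound for all weighting schemes

An outcome that is exponentially rare in $k$ requires most nearby points to be absent. This forces large values.

**Lemma 2.** *If a rank-weighted game has $\mu<16^{-k}$, then $\|\beta\|_2\ge\psi(\mu)$ and $\|\beta\|_\infty\ge\mu$.*

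For the remaining case, let $r_i=|\{j\le i:y_j=y_i\}|$ be the position of $i$ within its class. Suppose we reveal the points from farthest to nearest. When point $i$ is revealed, it is the least influential of $r_i$ unrevealed points, so it can reveal little about the outcome. The next lemma quantifies this.

**Lemma 3.** *Every rank-weighted game satisfies $\sum_i|\beta_i|/\sqrt{r_i}\ge0.9\,\psi(\mu)$.*

Suppose $\mu\ge16^{-k}$. Point $i$ can change the outcome only if $X_{i-1}<k$. Hoeffding's inequality therefore gives $|\beta_i|\le e^{-(i-1)/8}$ for $i>4k$. The points with $r_i>40k$ contribute at most
$$\frac1{\sqrt{40}}\sum_{j\ge40k}e^{-j/8}\le1.35\,e^{-5k}\le0.146\,\mu\le0.18\,\psi(\mu)$$
to the sum in Lemma 3. The other points thus contribute at least $0.72\,\psi(\mu)$. Over these points,
$$\sum 1/r_i\le2(1+\ln 40k),\qquad \sum1/\sqrt{r_i}\le4\sqrt{40k}.$$
Hölder's inequality, together with Lemma 2, gives our first result.

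**Theorem 4 (All weighting schemes).** *Every rank-weighted game satisfies*
$$\frac{\psi(\mu)}{2\sqrt{5+\ln k}}\le\|\beta\|_2\le2\sqrt2\,\psi(\mu),\qquad \|\beta\|_\infty\ge\frac{\mu}{36}\min\Big\{1,\sqrt{L/k}\Big\}.$$

The two bounds on $\|\beta\|_2$ are within a factor $15$ for $k=5$, and within a factor $25$ for $k=10^6$.

### 3.2 Stability under partial resampling

In this subsection $v$ is a $k$NN game, and each point is present independently with probability $p=1-q\in(0,1)$. We define $A$, $\mu$ and $L$ with respect to this distribution.

We treat one class $C$ at a time. Obtain $x'$ from $x$ by resampling each coordinate in $C$ with probability $\varepsilon$, and let $\tau'=\tau(x')$. The pair $(x,x')$ is exchangeable. Let $f=v$ if $C$ is the positive class and $f=1-v$ otherwise. Then $f$ is nondecreasing in the coordinates of $C$.

The idea is to separate exchanges that preserve $\tau$, under which the vote is linear, from net insertions, under which it is monotone.

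#### 3.2.1 Exchanges

Let $U$ be the set of points of $C$ before position $\tau$. Suppose that $s$ of them are present and $t$ are absent. Resampling deletes $a\sim\mathrm{Bin}(s,\varepsilon q)$ points of $U$ and, independently, inserts $b\sim\mathrm{Bin}(t,\varepsilon p)$ points of $U$. Choose $\min(a,b)$ of these deletions and equally many of these insertions uniformly at random. Let $z$ be the result of applying only the chosen changes to $x$.

**Lemma 5.** *The vector $z$ has the same distribution as $x$, and $\Pr(f(x)\ne f(z))\le4\sqrt\varepsilon\,\psi(\mu)$.*

#### 3.2.2 Net insertions and deletions

We claim that $\tau'\le\tau$ implies $f(x')\ge f(z)$. If $\tau'=\tau$, then $a=b$ and $x'$ agrees with $z$ up to position $\tau$. If $\tau'<\tau$, then $b>a$ and $f(x')$ is determined by the first $\tau-1$ coordinates. On those coordinates, $x'$ arises from $z$ by inserting points of $C$. This proves the claim. By Lemma 5,
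$$\delta:=\Pr\big(f(x)>f(x'),\ \tau'\le\tau\big)\le\Pr\big(f(x)>f(z)\big)\le2\sqrt\varepsilon\,\psi(\mu).$$

For the case $\tau'>\tau$, put $g(x)=\mathbb E[\operatorname{sgn}(\tau'-\tau)\mid x]$. Using exchangeability twice,
$$
\begin{aligned}
\Pr\big(f(x)>f(x'),\ \tau'>\tau\big)&=\Pr\big(f(x)<f(x'),\ \tau'<\tau\big)\\
&\le\delta+\mathbb E\big[(f(x')-f(x))\mathbb 1\{\tau'<\tau\}\big]\\
&=\delta+\mathbb E[fg].
\end{aligned}
$$
Exchangeability also gives $\mathbb Eg=0$, so $|\mathbb E[fg]|=|\mathbb E[\mathbb 1_Ag]|$. It remains to show that $\tau$ is almost equally likely to move in either direction.

**Lemma 6.** $\mathbb E[\mathbb 1_A|g|]\le7.5\sqrt\varepsilon\,\psi(\mu)$.

We conclude that
$$\Pr(f(x)\ne f(x'))=2\Pr(f(x)>f(x'))\le4\delta+15\sqrt\varepsilon\,\psi(\mu)\le23\sqrt\varepsilon\,\psi(\mu).$$
Resampling one class preserves the distribution of $x$, so we can apply this bound to the two classes in turn.

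**Theorem 7 (Partial resampling).** *Let $v$ be a $k$NN game and $p\in(0,1)$. If $x'$ is obtained by resampling every coordinate of $x$ independently with probability $\varepsilon$, then*
$$\Pr(v(x)\ne v(x'))\le46\sqrt\varepsilon\,\psi(\mu)\le20\sqrt\varepsilon .$$

The order $\sqrt\varepsilon$ is attained by simple majority [7].

We now return to $p=1/2$. The coefficient $\hat v(T)=\mathbb E[v\prod_{i\in T}\sigma_i]$ is $2^{-|T|}$ times the Banzhaf interaction index of $T$, and
$$\Pr(v(x)\ne v(x'))=2\sum_T\big(1-(1-\varepsilon)^{|T|}\big)\hat v(T)^2 .$$
Taking $\varepsilon=1/D$ gives the first statement below. The second follows by convexity.

**Corollary 8 (Interactions).** *For every $k$NN game and integer $D\ge1$,*
$$\sum_{|T|\ge D}\hat v(T)^2\le37\,\psi(\mu)/\sqrt D.$$
*For the average of $k$NN games over any test set, the same sum is at most $16/\sqrt D$.*

Since $\operatorname{Var}v\ge\mu/2$, interactions of order $O(L)$ capture 99% of the variance. As $\mu\to0$, no Boolean game does better in order of magnitude, because hypercontractivity gives $\sum_{1\le|T|\le D}\hat v(T)^2\le3^D\mu^{3/2}$ [2].

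### 3.3 A bound that does not depend on $k$

Let $v$ be a $k$NN game. It need not be close to any halfspace (Example A1). We show instead that it agrees with two suitable halfspaces whenever they agree with each other.

By negating the weights, labels and threshold if necessary, we may write $A=\{F\succ\theta\}$, where $\succ$ is either $>$ or $\ge$. Let $\eta\in\{\pm1\}$ be a label held by at least half of the first $k$ points, and let $M=\{i\le k:y_i=\eta\}$. For $m\ge k$, define
$$h_i=w_i-\eta|w_k|,\qquad Y_m=\eta k|w_k|+\sum_{i\le m}h_ix_i,$$
$$H_m=\{Y_m\succ\theta\},\qquad G_m=\{\eta\,(X_m-k+\tfrac12)>0\}.$$

**Lemma 9.** *For every $m\ge k$, we have $H_m\cap G_m\subseteq A\subseteq H_m\cup G_m$. Moreover, $\eta h_i\ge0$ for all $i\in M$.*

The second statement means that the points of $M$ push both halfspaces in the same direction. We also need to control linear statistics on $A$.

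**Lemma 10.** *For every finitely supported unit vector $e$, $\mathbb E\big[\,|e\cdot\sigma|\ \big|\ A\big]\le1+B$.*

By Lemma 10, we can choose $m$ so that $G_m$ covers at most half of $A$. Then $H_m$ covers at least half of $A$, which places it within distance $O(1+B)$ of the origin. We bias the sampling distribution toward $H_m$, and bias the points of $M$ further to reach $G_m$. This shows that $H_m\cap G_m$, and hence $A$, cannot be too rare.

**Lemma 11.** *Every $k$NN game satisfies $L\le18000\,(1+B)^2$.*

Put $\mu_0=\exp(-270^2)$. If $\mu\le\mu_0$, Lemma 11 gives $B\ge\sqrt L/135-1\ge\sqrt L/270$. Therefore $\|\beta\|_2\ge\psi(\mu)/135$.

For $\mu>\mu_0$, it suffices to bound $\|\beta\|_2$ away from zero. Suppose that some sequence of $k$NN games has $\mu>\mu_0$ and $\|\beta\|_2\to0$. The influences are the numbers $|\beta_i|$, so the BKS theorem applies. For every fixed $\varepsilon>0$,
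$$\Pr(v(x)\ne v(x'))=2\mu(1-\mu)-2\operatorname{Cov}(v(x),v(x'))\ge\mu_0-o(1).$$
This contradicts Theorem 7 when $20\sqrt\varepsilon<\mu_0$. We have proved the main result.

**Theorem 12 (Banzhaf values determine instability).** *There is an absolute constant $c>0$ such that every $k$NN game satisfies*
$$c\,\mu\sqrt{\ln(1/\mu)}\ \le\ \|\beta\|_2\ \le\ 2\sqrt2\,\mu\sqrt{\ln(1/\mu)} .$$

## 4 Rank weights can hide instability

Weights that depend on rank are standard in nonparametric classification [8]. They let a classifier combine many values of $k$. We use this to create many nearly independent rare events, any one of which spoils the prediction.

**Construction.** Let $r$ be large. For $0\le j\le r$, put $k_j=r^{10j+1}$ and $n_j=3r^{2j+1}$. Take $k=k_r$ and $n=4k$. Set $m_0=0$. For $j\ge1$, let $m_j$ be the least $m$ with $\Pr(X_m<k_j)\le1/r$, so that $2k_j\le m_j\le3k_j$.

*Block $j$* consists of positions $m_j+1,\dots,m_j+n_j$. The blocks are disjoint. Give their points label $-1$, give all other points label $1$, and set $w_i=y_i$ for $i\le n$. Let $F_j$ be the sum of the labels of the $k_j$ nearest members of the coalition. Define
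$$F=d_0F_0+\sum_{j=1}^r\frac{F_j}{n_j},\qquad\text{where}\quad d_0k_0=\sum_{j=1}^r\frac{k_j}{n_j}-\frac12 .$$
All coefficients are positive, so $v=\mathbb 1\{F>0\}$ is a rank-weighted game.

**The outcome.** With probability $1-O(r^{-2})$, the following conditions all hold:

1. $X_n\ge k$.
2. Each block $j$ has at least $n_j/3$ points present.
3. No $j\ge1$ has $k_j-n_j<X_{m_j}<k_j$.

The first two follow from Hoeffding's inequality. The third holds because every atom of $X_{m_j}$ has probability $O(k_j^{-1/2})$.

Under these conditions, $F_0=-k_0$ and $F=\frac12-2\sum_{j\ge1}N_j/n_j$. Here $N_j$ counts the negative points among the $k_j$ nearest members. If $X_{m_j}\ge k_j$ for all $j\ge1$, then $N_j\le n_0+\dots+n_{j-1}\le2n_j/r^2$, so $F>0$. If $X_{m_j}<k_j$ for some $j\ge1$, then every present point of block $j$ is among the $k_j$ nearest. In that case $N_j\ge n_j/3$, so $F<0$.

**The Banzhaf values.** For $1\le j\le r$, the events
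$$E_j=\{X_{m_j}-X_{m_{j-1}}<k_j-m_{j-1}/2\}$$
depend on disjoint sets of coordinates. By the bound on atoms, $E_j$ differs from $\{X_{m_j}<k_j\}$ with probability $O(\sqrt{k_{j-1}/k_j})=O(r^{-5})$, and $\Pr(E_j)=1/r+O(r^{-5})$.

Let $\tilde v$ indicate that no $E_j$ occurs. Then $\Pr(v\ne\tilde v)=O(r^{-2})$ and $\mathbb E\tilde v\to1/e$. On the coordinates of $E_j$, the Banzhaf vector of $\tilde v$ is that of $\mathbb 1_{E_j}$ times a scalar in $[-1,0]$. The level-one inequality therefore bounds its total norm by $O(\sqrt{\ln r/r})$. By Bessel's inequality, the Banzhaf vectors of $v$ and $\tilde v$ differ by $O(1/r)$ in norm.

Finally, $\ln k=\Theta(r\ln r)$. Intermediate values of $k$ are covered by appending zero rank weights.

**Theorem 13 (Rank weights).** *For every sufficiently large $k$, there is a rank-weighted game with $\theta=0$, $|w_1|=\dots=|w_n|=1$ and $\mu\ge1/3$ such that*
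$$\|\beta\|_2=O\big(\ln\ln k/\sqrt{\ln k}\big).$$

Thus Theorem 12 fails for rank weights. By the BKS theorem, Theorem 7 fails for them too.

## 5 Related work

**Data valuation.** Exact algorithms for $k$NN values were developed by Jia et al. [9], Wang et al. [10] and Zhang et al. [1]. Lyu and Peng [11] treat weighted regression. Wang and Jia [12] study the robustness of Banzhaf rankings to errors in the utility, whereas we study what the values say about the prediction. Banzhaf values are the coefficients of the best additive approximation of a game [13]. Saunshi et al. [14] bound the error of such approximations in terms of a learner's noise stability. Theorem 7 proves noise stability for $k$NN on every dataset.

**Stability of nearest neighbor rules.** Devroye and Wagner [15] bound the effect of deleting points from an i.i.d. sample, with bounds that grow with $k$. Sun et al. [16] compute the asymptotic disagreement between classifiers trained on independent samples, under smoothness assumptions. Our bounds hold for subsamples of an arbitrary fixed dataset.

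**Weighted majority games.** Gotsman and Linial [17] proved that $(1-2\mu)^2+\|\beta\|_2^2\ge1/2$ for halfspaces; see [18] for recent progress on the constant. The case $k\ge n$ of Theorem 12 is Theorem 1.1 of Keller and Klein [3], which settled a conjecture of Kalai, Keller and Mossel. Our proof does not use their result. The same case of Theorem 7 contains Peres's theorem [7], up to the constant. For general $k$, the decision-tree inequalities of O'Donnell–Saks–Schramm–Servedio and O'Donnell–Servedio [2, Section 8.6] give only $\|\beta\|_2=\Omega(\mu/\sqrt k)$ and a disagreement probability of $O(\varepsilon\sqrt k)$.

**Techniques.** Lemma 3 uses a two-point induction in the style of Bobkov [19]. Lemma 5 adapts Peres's random partition to a fixed-size sample, with the bias-dependent influence bound also used by Kane [20]. Lemma 10 is a form of Newman's covariance inequality [21]. The separate treatment of large and small coordinates in Lemma 11 goes back to Montgomery-Smith [22].

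## 6 Conclusion

For distance-weighted $k$NN, the length of the Banzhaf vector determines the instability of the prediction up to an absolute constant. With rank weights, the lower bound on this length loses a factor $(\ln k)^{1/2+o(1)}$ in the worst case. It remains open to find the best constant in Theorem 12, to close the $\ln\ln k$ gap between Theorems 4 and 13, and to treat plurality voting among more than two classes.

## References

[1] G. Zhang, L. Oettershagen, L. Wang, A. Gionis. Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033, 2026.

[2] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[3] N. Keller, O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019.

[4] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

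[5] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.

[6] A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.

[7] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[8] R. J. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2012.

[9] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB* 12, 2019.

[10] J. T. Wang, P. Mittal, R. Jia. Efficient Data Shapley for weighted nearest neighbor algorithms. *AISTATS*, 2024.

[11] Z. Lyu, L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.

[12] J. T. Wang, R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

[13] P. L. Hammer, R. Holzman. Approximations of pseudo-Boolean functions; applications to game theory. *Z. Oper. Res.* 36, 1992.

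[14] N. Saunshi, A. Gupta, M. Braverman, S. Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072, 2022.

[15] L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* 25, 1979.

[16] W. Sun, X. Qiao, G. Cheng. Stabilized nearest neighbor classifier and its statistical properties. *J. Amer. Statist. Assoc.* 111, 2016.

[17] C. Gotsman, N. Linial. Spectral properties of threshold functions. *Combinatorica* 14, 1994.

[18] X. Fang, T. Wang. A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions. arXiv:2608.27908, 2026.

[19] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25, 1997.

[20] D. M. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.

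[21] C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 1980.

[22] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.

## Appendix A. Proofs

### Proof of Lemma 1

The score $F$ is a nonnegative combination of the sums $F^{(\kappa)}=w_{i_1}+\dots+w_{i_\kappa}$ for $\kappa\le k$. Add padding points to $S$ if necessary, and let $t$ be its $\kappa$-th member. For $i\notin S$,
$$y_i\big(F^{(\kappa)}(S\cup i)-F^{(\kappa)}(S)\big)=(|w_i|-y_iw_t)\,\mathbb 1\{i<t\}.$$
This quantity is nonnegative, and it is nonincreasing as $i$ runs through one class. Both statements follow. ∎

### Proof of Lemma 2

Let $m$ be the least value of $\tau$ on $A$. Some assignment of the first $m$ bits forces $A$, so $\mu\ge2^{-m}$. Hence $m>4k$ and $m\ge L$.

On $A$ we have $X_m\le k$, so $\sum_{i\le m}\mathbb E[\sigma_i\mid A]\le-m/2$. It follows that $B\ge\sqrt m/2\ge\sqrt L/2$, and that $|\mathbb E[\sigma_i\mid A]|\ge1/2$ for some $i$. Multiply both bounds by $2\mu$. ∎

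### Proof of Lemma 3

Let $\nu_i=\Pr(A\mid x_{i+1},\dots,x_n)$, so that $\nu_n=\mu$ and $\nu_0=\mathbb 1_A$. Write $\nu_{i-1}=\nu_i(1+u_i\sigma_i)$, where $u_i\in[-1,1]$ depends only on $x_{i+1},\dots,x_n$. If $\nu_i=0$, set $u_i=0$; such steps contribute nothing below.

Fix $x_{i+1},\dots,x_n$ and regard $\mathbb 1_A$ as a game on $\{1,\dots,i\}$. The Banzhaf value of $i$ in this game is $2\nu_iu_i$. By Lemma 1 it cannot take both signs as the fixed bits vary, so
$$\mathbb E[2\nu_i|u_i|]=|\beta_i|.$$

In any game $f$, the difference between the Banzhaf values of $j$ and $i$ is the average of $f(S\cup j)-f(S\cup i)$ over coalitions avoiding both. By Lemma 1, all $r_i$ points of the class of $i$ in the restricted game therefore have values of magnitude at least $2\nu_i|u_i|$. With $\ell=\ln(e/\nu_i)\ge1$, the level-one inequality gives
$$u_i^2\le2(\ell-1)/r_i.\tag{1}$$

Let $J(t)=t\sqrt{\ln(e/t)}$. We use three elementary inequalities, valid for $y\le1$ and $u>-1$:
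$$\sqrt{1-y}\ge1-\tfrac y2-\tfrac{y^2}2,\qquad \ln(1+u)\le u,\qquad(1+u)\ln^2(1+u)\le u^2.$$
Take $u=\pm u_i$ and $y=\ln(1+u)/\ell$. Then
$$J(\nu_i(1+u))\ge\nu_i\Big[(1+u)\sqrt\ell-\frac{u+u^2}{2\sqrt\ell}-\frac{u^2}{2\ell^{3/2}}\Big],$$
and this extends to $u=-1$ by continuity. Averaging over the two signs and applying (1),
$$
\begin{aligned}
J(\nu_i)-\mathbb E[J(\nu_{i-1})\mid x_{i+1},\dots,x_n]&\le\frac{\nu_iu_i^2}{2\sqrt\ell}\Big(1+\frac1\ell\Big)\\
&\le\frac{\nu_i|u_i|}{\sqrt{2r_i}}\Big(1+\frac1\ell\Big)\sqrt{1-\frac1\ell}\ \le\ \frac{0.8\,\nu_i|u_i|}{\sqrt{r_i}}.
\end{aligned}
$$
The last step uses $(1+t)\sqrt{1-t}\le1.09$ on $[0,1]$. Taking expectations and summing over $i$ yields
$$\mu\big(\sqrt{1+L}-1\big)\le0.4\sum_i|\beta_i|/\sqrt{r_i}.$$
Since $L\ge\ln2$, we have $\sqrt{1+L}-1\ge0.36\sqrt L$, which proves the lemma. ∎

### Proof of Lemma 5

Let $\mathcal F$ record $\tau$ and all coordinates outside $U$. It determines $s$ and $t$. Given $\mathcal F$, the vector $x_U$ is uniform among vectors with $s$ ones, and $\kappa=\min(a,b)$ is independent of $x_U$. The vector $z$ arises by exchanging $\kappa$ random ones of $x_U$ with $\kappa$ random zeros. Hence $z$ has the same conditional distribution as $x$.

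If $\kappa=0$, then $z=x$. Otherwise, condition on $\mathcal F$ and $\kappa$, and let
$$N=\lfloor\min(s,t)/\kappa\rfloor\ge\min(s,t)/(2\kappa).$$
Choose uniformly an ordered list of $N$ disjoint groups in $U$, each containing $\kappa$ present and $\kappa$ absent points. For $\xi\in\{\pm1\}^N$, let $x^\xi$ be $x$ with all groups $j$ having $\xi_j=-1$ flipped. Every such flip preserves the joint distribution of the vector and the list. Flipping any single group gives a pair distributed as $(x,z)$.

Therefore $\Pr(f(x)\ne f(z)\mid\mathcal F,\kappa)$ is the expected average influence of the function $\xi\mapsto\mathbb 1_A(x^\xi)$.

The flips preserve $\tau$, so $F(x^\xi)$ is affine in $\xi$ and this function is a halfspace. Its influences are the magnitudes of its Banzhaf values. If its mean is $\nu$, the level-one and Cauchy–Schwarz inequalities bound their average by $2\sqrt{2/N}\,\psi(\nu)$. The conditional mean of $\nu$ is $\Pr(A\mid\mathcal F)$. By concavity of $\psi$,
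$$\Pr(f(x)\ne f(z)\mid\mathcal F,\kappa)\le4\sqrt{\kappa/\min(s,t)}\ \psi(\Pr(A\mid\mathcal F)).$$
Finally, $\mathbb E[\kappa\mid\mathcal F]\le\varepsilon\min(s,t)$. Apply Jensen's inequality first over $\kappa$ and then over $\mathcal F$. ∎

### Proof of Lemma 6

We have $\operatorname{sgn}(\tau'-\tau)=\operatorname{sgn}(a-b)$ unless $a=b$ and $x'_\tau=0$. Hence
$$|g|\le\varepsilon+\big|\mathbb E[\operatorname{sgn}(a-b)\mid x]\big|.$$

Replace $a$ and $b$ by independent Poisson variables with means $\lambda_1=\varepsilon sq$ and $\lambda_2=\varepsilon tp$. This costs at most $\varepsilon q+\varepsilon p=\varepsilon$ in total variation. The two Poisson laws have Hellinger affinity $\rho=\exp(-(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2/2)$. Their total variation distance is therefore at most $\sqrt{1-\rho^2}\le|\sqrt{\lambda_1}-\sqrt{\lambda_2}|$. With equal means the expected sign is zero, so
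$$|g|\le3\varepsilon+2\sqrt\varepsilon\,|Z|,\qquad Z=\sqrt{sq}-\sqrt{tp}.\tag{2}$$

We claim that $\Pr(|Z|\ge\zeta)\le2e^{-\zeta^2}$ for all $\zeta>0$. Put $u=s+t$. For $u>0$, let $\hat p=s/u=1-\hat q$. Then
$$\mathrm{KL}(\hat p\,\|\,p)\ge-2\ln\big(\sqrt{p\hat p}+\sqrt{q\hat q}\big)\ge1-\big(\sqrt{p\hat p}+\sqrt{q\hat q}\big)^2=Z^2/u.\tag{3}$$

Condition on the coordinates outside $C$. Each possible value of $\tau$ then determines a pair $(s,u)$. As $\tau$ increases, $s$ does not increase and $u$ does not decrease.

Only finitely many possible pairs have $Z\ge\zeta$, since they satisfy $pu<s<k$. If there are any, let $(s^*,u^*)$ be the last. Then $Z\ge\zeta$ implies that at least $s^*$ of the first $u^*$ points of $C$ are present. By the Chernoff bound and (3), this has probability at most $e^{-\zeta^2}$.

For the event $Z\le-\zeta$, take instead the first possible pair $(s^*,u^*)$ satisfying it. The event implies that at most $s^*$ of the first $u^*$ points of $C$ are present, and the same bound applies. This proves the claim.

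It follows that
$$\mathbb E[\mathbb 1_AZ^2]\le\int_0^\infty\min(\mu,2e^{-\lambda})\,d\lambda=\mu\ln(2e/\mu)\le3.45\,\mu L.$$
By Cauchy–Schwarz, $\mathbb E[\mathbb 1_A|Z|]\le1.86\,\psi(\mu)$. Also $3\varepsilon\mu\le3.61\sqrt\varepsilon\,\psi(\mu)$. Substituting into (2) completes the proof. ∎

### Proof of Lemma 9

We have $\eta h_i=\eta w_i-|w_k|$. This is nonnegative for $i\in M$ and nonpositive for $i>k$. Thus $\eta Y_m$ is nonincreasing for $m\ge k$. Also $\tau\ge k$ and $Y_\tau=F$.

If $\eta=1$, then $G_m=\{\tau\le m\}$. If $\eta=-1$, then $G_m=\{\tau>m\}$. In both cases, $F\ge Y_m$ on $G_m$ and $F\le Y_m$ outside $G_m$. This gives both inclusions. ∎

### Proof of Lemma 10

By Lemma 1, there are signs $\omega_i$ such that $\mathbb 1_A$ is nondecreasing in every $\omega_i\sigma_i$. Put $V=\sum_i|e_i|\omega_i\sigma_i$. Then $V-|e\cdot\sigma|$ is also nondecreasing in these variables. Harris's inequality gives
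$$\mathbb E\big[V-|e\cdot\sigma|\ \big|\ A\big]\ge-\mathbb E|e\cdot\sigma|\ge-1.$$
By Cauchy–Schwarz, $\mathbb E[V\mid A]\le B$. ∎

### Proof of Lemma 11

Put $R=2(1+B)\ge2$. By Lemma 2, either $L\le4B^2$ or $L\le k\ln16$. This proves the lemma when $k<1600R^2$. Assume from now on that $k\ge1600R^2$.

*Choosing the halfspaces.* Let $d=\lceil R\sqrt{3k}\rceil\le2R\sqrt k$ and $m=2k-1-\eta d$, so that $k\le m\le3k$. All vectors below are restricted to the first $m$ coordinates. With $T=\eta\sum_{i\le m}\sigma_i$, we have
$$G_m=\{T>d\},\qquad H_m=\{h\cdot\sigma\succ\theta'\}\quad\text{for some }\theta'.$$
Lemma 10 and Markov's inequality give $\Pr(G_m\mid A)\le(1+B)\sqrt m/d\le1/2$. By Lemma 9, $\Pr(H_m\mid A)\ge1/2$.

Let $u=\mathbb E[\sigma\mid A\cap H_m]$. Then $h\cdot u\succ\theta'$. If $u\ne0$, Lemma 10 with $e=u/\|u\|_2$ gives
$$\|u\|_2=\mathbb E[e\cdot\sigma\mid A\cap H_m]\le2\,\mathbb E\big[\,|e\cdot\sigma|\ \big|\ A\big]\le R.$$

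*Biasing the distribution.* Let $\gamma=20R/\sqrt k\le1/2$, and define
$$
u_i'=\begin{cases}
\operatorname{sgn}h_i\ \ (\text{or }\eta\text{ if }h_i=0)&\text{if }|u_i|>1/2,\\
\eta\max(\eta u_i,\gamma)&\text{if }|u_i|\le1/2\text{ and }i\in M,\\
u_i&\text{otherwise.}
\end{cases}
$$
Since $\eta h_i\ge0$ on $M$, we have $h\cdot u'\ge h\cdot u$, and $\eta u_i'\ge\gamma$ for all $i\in M$. Outside $M$ we have $|u_i'|\le2|u_i|$. Moreover,
$$\|u'\|_2^2\le4R^2+\gamma^2k=404R^2.$$
Let $Q$ be the product distribution on $\{\pm1\}^m$ with mean $u'$.

*The event $H_m$.* Under $Q$, each coordinate is either constant or has mean of magnitude at most $1/2$. In the latter case its kurtosis is $(1+3u_i'^2)/(1-u_i'^2)\le7/3$. Hence the centered sum $W=h\cdot(\sigma-u')$ satisfies $\mathbb E_QW^4\le3(\mathbb E_QW^2)^2$. Hölder's inequality gives $(\mathbb E_Q|W|)^2\ge\mathbb E_QW^2/3$. Since $\mathbb E_Q\max(W,0)=\mathbb E_Q|W|/2$, Cauchy–Schwarz gives $Q(W\ge0)\ge1/12$. This also holds if $W$ vanishes identically. Therefore $Q(H_m)\ge1/12$.

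*The event $G_m$.* We have
$$\mathbb E_QT\ge\gamma k/2-2R\sqrt m\ge6.5R\sqrt k\ge d+9\sqrt k,$$
and $\operatorname{Var}_QT\le3k$. Chebyshev's inequality gives $Q(G_m)\ge26/27$. Hence $Q(H_m\cap G_m)\ge1/24$.

*Returning to fair bits.* The density of $Q$ is $\prod_i(1+u_i'\sigma_i)$, whose second moment is $\prod_i(1+u_i'^2)\le e^{404R^2}$. By Lemma 9 and Cauchy–Schwarz,
$$\mu\ge\Pr(H_m\cap G_m)\ge e^{-404R^2}/576.$$
Thus $L\le406R^2\le18000(1+B)^2$. ∎

## Appendix B. A $k$NN game that no halfspace approximates

**Example A1.** Take unit weights, $\theta=0$ and $k=2r-1$. In order of distance, place a positive block, a negative block, and $3k$ further positive points. Let $E_1$ be the event that fewer than $r$ points of the first block are present. Let $E_2$ be the event that at least $r$ points of the second block are present. Choose the block sizes so that both probabilities tend to $2^{-1/2}$ as $r\to\infty$.

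With probability tending to one, at least $k$ of the final points are present. In that case $v=0$ exactly on $E_1\cap E_2$, so $\mu\to1/2$. Let $t\approx0.545$ be the standard normal quantile at $2^{-1/2}$, and let $\varphi$ be the standard normal density. The central limit theorem gives
$$\|\beta\|_2^2\to2\big(2\varphi(t)\cdot2^{-1/2}\big)^2=4\varphi(t)^2\approx0.473.$$

The quantity $(1-2\mu)^2+\|\beta\|_2^2$ is the squared norm of the projection of $2v-1$ onto affine functions. It is at least $1/2$ for every halfspace [17]. Since projection is a contraction, for large $r$ these games disagree with every halfspace on a fraction of coalitions bounded away from zero.
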